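# The Diameter and the Monotone Diameter of Vector Partition Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *partition polytope* of $n$ vectors in $d$-space is the convex hull of the matrices of part sums of their partitions into $p$ parts, with no restriction on part sizes. Fukuda, Onn and Rosta bounded its diameter by $n\binom p2$, using parametric linear programming. We study how far this bound can be lowered. The diameter is always at most $(2-1/p)n$. Our main result is that, for fixed $p\geqslant 2$ and $d\geqslant 2p$, it can be as large as $(2-6/(p+2)-o(1))n$ as $n\to\infty$. Thus, for bounds valid in all dimensions, both the constant 2 and the order $1/p$ of the correction are best possible. Monotone paths can be much longer: for every $d\geqslant 5$, the largest monotone diameter is $(p-1)n-O(p^2)$. In particular, parametric paths cannot give a bound of order $n$ independent of $p$.

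**Key words:** partition polytope, polytope diameter, monotone path, Minkowski sum, linear classifier

## 1. Paths on partition polytopes

A *$p$-partition* of a set $A$ of $n$ vectors in $\mathbb R^d$ is an ordered splitting $\pi=(\pi_1,\dots,\pi_p)$ of $A$ into $p\geqslant2$ parts, some of which may be empty. In the *vector partition problem* one maximizes a convex function of the matrix of part sums

$$A^\pi:=\Big[\sum_{a\in\pi_1}a,\ \dots,\ \sum_{a\in\pi_p}a\Big]\in\mathbb R^{d\times p}.$$

The maximum is attained at a vertex of the *partition polytope*

$$\mathcal P^p_A:=\operatorname{conv}\{A^\pi:\ \pi\text{ is a $p$-partition of }A\}.$$

The vertices are the partitions produced by linear classifiers: one chooses $c_1,\dots,c_p\in\mathbb R^d$ and puts each $a$ in the part $k$ for which $\langle c_k,a\rangle$ is strictly largest. As in [6], we assume throughout that $A$ is *free*, meaning that its vectors are nonzero and none is a positive multiple of another. Any multiset can be reduced to this case without changing the polytope or increasing $n$. When no two vectors are parallel, each edge transfers exactly one vector to another part. Distance in the graph of $\mathcal P^p_A$ then counts the transfers needed to deform one classifier into another.

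Let $\delta_{p,d}(n)$ be the largest diameter of $\mathcal P^p_A$ over free $n$-sets in $\mathbb R^d$. Fukuda, Onn and Rosta [6, Theorem 2] proved that

$$\delta_{p,d}(n)\leqslant n\binom p2 ,$$

by showing that a parametric linear programming path uses no edge direction twice. For the same principle on general polytopes, see [2, 9]. We know of no later improvement, and of no lower bound beyond the value $n$, which is immediate when no two vectors are parallel.

Although $\mathcal P^p_A$ is a Minkowski sum of $n$ simplices, the diameter of a sum is not in general bounded in terms of the diameters of its summands [5]. Several related graphs have been studied. Diameter bounds for the $0/1$ partition polytopes with prescribed part sizes are given in [3], and transitions between clusterings that preserve separability are constructed in [4]. The graph of unordered partitions into $p$ nonempty parts with disjoint convex hulls has diameter at most $6(n-p)$ for planar sets in general position, and can be disconnected in higher dimensions [8].

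We first remove the growth in $p$ from the upper bound, by a short argument.

THEOREM 1. *For every free $n$-set $A$ in $\mathbb R^d$, the diameter of $\mathcal P^p_A$ is at most $(2-\frac1p)n$. It is at most $(2-\frac2p)n$ if some linear functional is positive on $A$.*

The paths in Theorem 1 send almost every vector to a temporary part and then to its destination. It is natural to hope that a better route would take a fixed proportion of the vectors directly to their destinations, and so lower the constant 2. Our main result shows that the constant cannot be lowered.

THEOREM 2. *For every fixed $p\geqslant2$ and $d\geqslant 2p$,*

$$\liminf_{n\to\infty}\frac{\delta_{p,d}(n)}{n}\ \geqslant\ 2-\frac{6}{p+2}.$$

*This holds even if only sets of nonnegative vectors are allowed.*

Together, the two theorems give

$$\delta_{p,d}(n)=2n-\Theta(n/p)\qquad\text{for } d\geqslant 2p \text{ and } n\geqslant n_0(p),$$

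with absolute implied constants. The proof of Theorem 2 uses compactness and gives no estimate of $n_0(p)$. We do not determine the coefficient of $n/p$, or the best constant when $d$ is fixed and $p$ grows.

The parametric paths of [6] have an additional property: they are *monotone*, that is, the target functional increases along every edge. The *monotone diameter* of a polytope is the length of a shortest monotone path to the optimum, maximized over the starting vertex and over linear functionals taking distinct values on the vertices. It is a lower bound on the worst-case number of steps of the simplex method under any pivot rule. Let $\vec\delta_{p,d}(n)$ be the largest monotone diameter of $\mathcal P^p_A$ over free $n$-sets in $\mathbb R^d$. We determine it up to an additive term independent of $n$.

THEOREM 3. *For all $n$, all $p\geqslant2$ and all $d\geqslant5$,*

$$(p-1)\big(n-12(p-2)\big)\ \leqslant\ \vec\delta_{p,d}(n)\ \leqslant\ (p-1)n .$$

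So the coefficient $\binom p2$ of [6] can be lowered to $p-1$ along parametric paths, and no further. By Theorem 1, the monotone diameter can exceed the diameter by a factor of order $p$, already for vectors in $\mathbb R^5$.

Section 2 collects the facts about edges that we need and proves Theorem 1. Section 3 describes limits of partitions and of paths when the coordinates of the vectors have widely different magnitudes. In Section 4 we bound the length of a limiting path from below and obtain Theorem 2. Section 5, which uses only Section 2, proves Theorem 3.

## 2. Edges and short paths

We write $[p]=\{1,\dots,p\}$, denote unit vectors by $e_k$, and put $u\otimes v=uv^T$. A partition is also regarded as a map $\pi:A\to[p]$, and $\pi(a)$ is the *label* of $a$. For a matrix $C=[c_1,\dots,c_p]$, the numbers $\langle c_k,a\rangle$ are the *scores* of $a$, and $M_C(a)$ is the set of labels with the largest score. We say that $C$ *induces* $\pi$ if $M_C(a)=\{\pi(a)\}$ for all $a\in A$.

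Since $\mathcal P^p_A=\sum_{a\in A}\operatorname{conv}\{a\otimes e_k:k\in[p]\}$, the face on which $\langle C,\cdot\rangle$ is maximized is

$$\sum_{a\in A}\operatorname{conv}\{a\otimes e_k:\ k\in M_C(a)\}. \tag{1}$$

Hence every vertex equals $A^\pi$ for a unique $\pi$, and the matrices maximized only at that vertex are those inducing $\pi$. An edge $[A^\pi,A^\tau]$ *moves* $a$ if $\pi(a)\ne\tau(a)$. The next two lemmas are standard; compare [6, Sections 2 and 3].

LEMMA 2.1. *Suppose that the face (1) is an edge $[A^\pi,A^\tau]$. Then $M_C(a)=\{\pi(a),\tau(a)\}$ for every $a\in A$. If $a$ is moved, then $a\otimes(e_{\tau(a)}-e_{\pi(a)})$ is a positive multiple of $A^\tau-A^\pi$. In particular, all moved vectors are parallel.*

*Proof.* Every summand of a segment is a point or a parallel segment, and each endpoint of the sum decomposes uniquely into the corresponding endpoints of the summands. As $a\neq0$, the points $a\otimes e_k$ are affinely independent. The claims follow from (1). □

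LEMMA 2.2. *Let $C_0,\dots,C_m$ be matrices such that $C_0$ induces $\pi$ and $C_m$ induces $\tau$. For almost every sufficiently small matrix $E$, the partitions induced along the polygonal curve through $C_0+E,\dots,C_m+E$ form a walk from $A^\pi$ to $A^\tau$ in the graph of $\mathcal P^p_A$.*

*Proof.* For $E$ outside finitely many proper affine subspaces, the curve misses all normal cones of codimension at least two, and none of the $C_i+E$ lies in the span of the normal cone of an edge. The curve therefore passes from the cone of one vertex to that of the next through the relative interior of the cone of an edge. For small $E$ its ends still induce $\pi$ and $\tau$. □

*Proof of Theorem 1.* Choose $w\in\mathbb R^d$ orthogonal to no vector of $A$, and split $A$ into $A^+$ and $A^-$ by the sign of $\langle w,a\rangle$. For $i\ne j$, let $\sigma^{ij}$ give label $i$ to $A^+$ and label $j$ to $A^-$.

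Let $C_0$ induce $\pi$, and put

$$C_1=C_0+t\,w\otimes e_i,\qquad C_2=C_1-t\,w\otimes e_j .$$

Take $t$ so large that $C_1$ gives label $i$ to all of $A^+$ and $C_2$ induces $\sigma^{ij}$. Consider the walk given by Lemma 2.2.

On the first segment only score $i$ changes. It increases on $A^+$, so each vector of $A^+\setminus\pi_i$ moves once. It decreases on $A^-$, so each vector of $A^-\cap\pi_i$ moves at most once. No other vector moves. On the second segment only score $j$ changes. The vectors of $A^+$ and of $A^-\cap\pi_j$ do not move, and the others move at most once. Every edge moves some vector, so

$$\operatorname{dist}(A^\pi,A^{\sigma^{ij}})\leqslant n-|A^+\cap\pi_i|-|A^-\cap\pi_j|+|A^-\cap\pi_i| .$$

The average of the right side over ordered pairs $i\neq j$ is $n-|A^+|/p$, whatever $\pi$ is. Any two vertices are thus joined, through a suitable $\sigma^{ij}$, by a walk of length at most $2n-2|A^+|/p$. Replacing $w$ by $-w$ if necessary gives $|A^+|\geqslant n/2$. Under the additional assumption we can take $A^+=A$. □

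## 3. Logarithmic limits of partitions and paths

In this section and the next, $d=2p$. The letters $i,j,k,l$ denote labels, and $q,r,s$ denote coordinates in $[2p]$. Our vectors will have the form

$$n^x:=(n^{x_1},\dots,n^{x_{2p}}),\qquad x\in\mathbb R^{2p}.$$

For large $n$, the sign of a linear form at such a vector is usually decided by a single term. This is the logarithmic limit of tropical geometry, which was used for lower bounds in linear programming in [1].

Consider a sequence of $2p\times p$ matrices $C^n$, each with distinct columns, where $n$ runs through an infinite set of integers greater than 1. Put $w^n_{kl}=c^n_k-c^n_l$. Call the sequence *stable* if, for all $k\neq l$, the sign of each entry $w^n_{kl}(r)$ is independent of $n$, and the limits

$$\theta_{kl}(r,s):=\lim_n\ \log_n\left|\frac{w^n_{kl}(s)}{w^n_{kl}(r)}\right|\in[-\infty,\infty]$$

exist for all $r\ne s$ in the support of $w^n_{kl}$. Every sequence has a stable subsequence.

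A *difference hyperplane* is one of the form $x_r-x_s=\theta$. The *arrangement* $\mathcal H$ of a stable sequence consists of the hyperplanes $x_r-x_s=\theta_{kl}(r,s)$ with finite right side. A coordinate $r$ in the support of $w^n_{kl}$ *leads* the pair $k,l$ at $x$ if

$$x_r-x_s>\theta_{kl}(r,s)\quad\text{for all other $s$ in the support.} \tag{2}$$

We then call $w^n_{kl}(r)$ the *leading entry*.

LEMMA 3.1. *Let $(C^n)$ be stable, and let $x$ lie on no hyperplane of $\mathcal H$.*

**(a)** *Every pair of labels has exactly one leader at $x$, and it depends only on the cell of $\mathcal H$ containing $x$.*

**(b)** *There is a unique label $k=f(x)$ such that the leading entry of $w^n_{kl}$ is positive for all $l\ne k$. For all large $n$ we have $M_{C^n}(n^x)=\{f(x)\}$, uniformly for $x$ in any compact set avoiding the hyperplanes.*

**(c)** *At most $p-1$ different coordinates occur as leaders at $x$.*

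*Proof.* Choose $r$ such that $|w^n_{kl}(r)|n^{x_r}$ is the largest of the numbers $|w^n_{kl}(s)|n^{x_s}$ for infinitely many $n$. Then (2) holds with weak inequalities, and equality is excluded by the position of $x$. The leader is unique because $\theta_{kl}(s,r)=-\theta_{kl}(r,s)$. Condition (2) does not change within a cell, which proves (a).

By (2), the ratio of any other term of $\langle w^n_{kl},n^x\rangle$ to the leading term tends to zero, uniformly on compact subsets of a cell. So for large $n$ the scores of $n^x$ are distinct, and their order is given by the signs of the leading entries. This proves (b).

Suppose that $p$ pairs $(k_u,l_u)$, $u\in[p]$, had distinct leaders $r_u$. The $p\times p$ matrix with entries $w^n_{k_ul_u}(r_v)\,n^{x_{r_v}}$ would be strictly diagonally dominant for large $n$. The $p$ vectors $w^n_{k_ul_u}$ would then be linearly independent. But the differences of $p$ columns span a space of dimension at most $p-1$. This proves (c). □

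We call $f$ a *limit partition*, and identify functions that agree almost everywhere.

Let $H$ be a hyperplane $x_r-x_s=\theta$, and assign different labels $i$ and $j$ to its two sides. The corresponding *interface* of $f$ is the set $F$ of points of $H$ that have a neighborhood in which $f$ takes the assigned label almost everywhere on each side. It is relatively open in $H$. For $q\notin\{r,s\}$ put

$$F_q:=\{x\in F:\ x-te_q\in F\ \text{ for all } t\geqslant0\}.$$

This is a countable intersection of relatively open sets, so it is a Borel set. The next lemma says that, from a typical point of an interface, half of the coordinates can each be lowered without leaving it.

LEMMA 3.2. *Let $F\subseteq H$ be an interface of a limit partition. Almost every point of $F$, with respect to Lebesgue measure on $H$, belongs to at least $p$ of the sets $F_q$.*

*Proof.* If $F$ is nonempty, then $H\in\mathcal H$. Let $x\in F$ lie on no other hyperplane of $\mathcal H$, and let $U$ be an open ball about $x$ that meets no other hyperplane. Let $U^+$ and $U^-$ be the two halves of $U\setminus H$.

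For a leader outside $\{r,s\}$, none of the inequalities (2) has boundary $H$. Such a coordinate therefore leads a given pair on $U^+$ if and only if it leads that pair on $U^-$. The leading entry of $w^n_{ij}$ has opposite signs on the two halves, so its leader on $U^+$ is $r$ or $s$. By Lemma 3.1(c), at most $p-2$ of the other $2p-2$ coordinates are leaders on $U^+$, and the same ones are leaders on $U^-$.

Let $q$ be one of the at least $p$ remaining coordinates. Lowering coordinate $q$ preserves the inequalities (2) of every leader on $U\setminus H$. Thus, for each $t\geqslant0$, we have $f(y-te_q)=f(y)$ for almost every $y\in U$. The translation also preserves $H$ and its two sides. Hence $x\in F_q$. □

We now pass to the limit along paths. Let $\pi(x)\in[p]$ be the position of the smallest of $x_1,\dots,x_p$, and let $\tau(x)\in[p]$ be the position of the smallest of $x_{p+1},\dots,x_{2p}$ within that second block. These are the limit partitions of the constant sequences

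$$C^\pi=[-e_1,\dots,-e_p],\qquad C^\tau=[-e_{p+1},\dots,-e_{2p}].$$

Let $\mu$ be a probability measure on $\mathbb R^{2p}$ with a positive density. Choose $n$-point sets $X_n\subset\mathbb R^{2p}$ whose empirical measures converge weakly to $\mu$, such that no point has two equal coordinates and no two points differ by a multiple of $(1,\dots,1)$. The first $n$ terms of an independent sample from $\mu$ have these properties almost surely. Put

$$A_n:=\{n^x:\ x\in X_n\}. \tag{3}$$

These vectors are positive and pairwise nonparallel. The matrices $C^\pi$ and $C^\tau$ induce partitions of $A_n$. Let $L_n$ be the distance between the corresponding vertices of $\mathcal P^p_{A_n}$, and let $L=\liminf L_n/n$. By Theorem 1, $L$ is finite.

LEMMA 3.3. *There are limit partitions $f_t$, $0\leqslant t\leqslant L$, such that $f_0=\pi$, $f_L=\tau$, and*

$$\mu(f_t\ne f_u)\leqslant|t-u|\qquad\text{for all }t,u. \tag{4}$$

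*Proof.* Restrict $n$ to a subsequence on which $L_n/n\to L$. Take a shortest path for each $n$, and choose matrices $C^n_0=C^\pi,C^n_1,\dots,C^n_{L_n}$ inducing its successive partitions. Inducing a given partition is an open condition, so we may take their columns to be distinct. Put $C^n_m=C^\tau$ for $m>L_n$.

By a diagonal argument, restrict $n$ further so that $(C^n_{\lfloor tn\rfloor})$ is stable for every rational $t\geqslant0$. Let $f_t$ be its limit partition. For each irrational $t>0$, define $f_t$ by a stable subsequence of $(C^n_{\lfloor tn\rfloor})$, which may depend on $t$.

Suppose that $u$ is rational, so that $f_t$ and $f_u$ are limits along a common subsequence. The set $\{f_t\neq f_u\}$, with both arrangements removed, is open. Let $U$ be a bounded open set whose closure lies in it. By Lemma 3.1(b), for large $n$ the partitions at steps $\lfloor tn\rfloor$ and $\lfloor un\rfloor$ differ at $n^x$ for every $x\in X_n\cap U$. By Lemma 2.1, each edge moves only one vector. Therefore

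$$|X_n\cap U|\leqslant|t-u|\,n+1 .$$

Weak convergence gives $\mu(U)\leqslant|t-u|$, and exhausting the open set by such $U$ gives (4). For two irrational times, insert a rational time between them.

Finally, $f_0=\pi$, and $f_t=\tau$ for all $t>L$. By (4), also $f_L=\tau$. □

## 4. A lower bound on the diameter

The idea of the bound is as follows. A transfer from label $i$ to label $j$ can be the only move of the vector $n^x$ only if $\pi(x)=i$ and $\tau(x)=j$. By Lemma 3.2, many coordinates can be lowered without leaving the interface where the transfer takes place, and lowering them changes $\pi(x)$ or $\tau(x)$. If $\mu$ gives enough weight to the lowered points, then moving an interface forces many other vectors to make indirect transfers.

Fix $\varepsilon>0$. Let $\nu$ be the probability measure on $\mathbb R^p$ with density proportional to

$$\exp\Big(-\sum_{k=1}^p(y_k-\min y)-\varepsilon\,|\min y|\Big),$$

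and let $\mu=\nu\times\nu$. In logarithmic coordinates, $\nu$ is a distribution of the kind used by Gnedin [7] to solve the game of googol. The exponent is continuous, positively homogeneous, and negative away from the origin. So the density of $\mu$ is positive, continuous, and exponentially decaying. Under $\mu$, the labels $\pi$ and $\tau$ are independent and uniform.

Let $B_q$ be the event that $x_q$ is the smallest coordinate of its block. Thus $B_k=\{\pi=k\}$ and $B_{p+k}=\{\tau=k\}$ for $k\in[p]$.

LEMMA 4.1. *If $D$ is a Borel set with $D-te_q\subseteq D$ for all $t\geqslant0$, then $\mu(D\cap B_q)\geqslant\mu(D)/(p+\varepsilon)$.*

*Proof.* Condition on all coordinates except $x_q$. Let $m$ be the smallest of the other coordinates in its block, and put $u=x_q-m$. Up to a common factor, the conditional density of $u$ is $e^{-u}$ for $u>0$, and is

$$e^{(p-1)u-\varepsilon(|m+u|-|m|)}\ \geqslant\ e^{(p-1+\varepsilon)u}$$

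for $u<0$. The two half-lines have masses $1$ and at least $1/(p-1+\varepsilon)$. Hence $B_q=\{u<0\}$ has conditional probability at least $1/(p+\varepsilon)$.

Both $D$ and $B_q$ meet the line in sets closed downwards, and one of these contains the other. The conditional probability of their intersection is therefore at least the product of their conditional probabilities. Now integrate over the other coordinates. □

We measure the progress of a function $f:\mathbb R^{2p}\to[p]$ from $\pi$ towards $\tau$ by

$$\Phi(f):=\mu(f=\tau)-\mu(f=\pi),$$

and we put

$$\beta:=2-\frac{p-2}{p+\varepsilon}.$$

Trivially $|\Phi(f)-\Phi(g)|\leqslant2\mu(f\ne g)$. We show that, for small displacements of the hyperplanes of a limit partition, the factor 2 can be replaced by $\beta$.

A *pattern* consists of linear forms $\ell_1,\dots,\ell_m$, each of the form $x_r-x_s$ with $r\neq s$, and a map $\psi:\{+,-\}^m\to[p]$. There are countably many patterns. Given a pattern and $\theta\in\mathbb R^m$, put

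$$g_\theta(x):=\psi\big(\operatorname{sign}(\ell_1(x)-\theta_1),\dots,\operatorname{sign}(\ell_m(x)-\theta_m)\big).$$

Every limit partition has such a representation. Call it *reduced* if $m$ is as small as possible. In a reduced representation the hyperplanes $H_h=\{\ell_h=\theta_h\}$ are distinct. Each of them contains a nonempty interface, since otherwise it could be deleted.

LEMMA 4.2. *Let $f=g_\theta$ be a reduced representation of a limit partition. With the pattern and $\theta$ fixed, as $\theta'\to\theta$,*

$$|\Phi(g_{\theta'})-\Phi(f)|\leqslant(\beta+o(1))\ \mu(g_{\theta'}\ne f).$$

*Proof.* Write $g=g_{\theta'}$. We may assume $\theta'\neq\theta$, and put $\eta=\max_h|\theta'_h-\theta_h|$.

We first describe where $f$ and $g$ differ. Let $S_h$ be the open slab on which $\ell_h$ lies between $\theta_h$ and $\theta'_h$. If $\ell_h=x_r-x_s$, project onto $H_h$ by

$$P_h(x):=x-(\ell_h(x)-\theta_h)e_r .$$

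For a nonempty slab $S_h$ and labels $i\ne j$, let $F$ be the interface of $f$ in $H_h$ with label $i$ on the side containing $S_h$ and label $j$ on the other side. Put

$$D^h_{ij}:=\{x\in S_h:\ P_h(x)\in F\}.$$

Let $Z$ be the set of points that satisfy $|\ell_h(x)-\theta_h|\leqslant2\eta$ for two different indices $h$. For small $\eta$ this can happen only for two nonparallel hyperplanes. Since the density decays exponentially, $\mu(Z)=O(\eta^2)$.

Outside the slabs, $f=g$ almost everywhere. Let $x\in S_h\setminus Z$. For every $h'\ne h$, the numbers

$$\ell_{h'}(x)-\theta_{h'},\qquad \ell_{h'}(x)-\theta'_{h'},\qquad \ell_{h'}(P_h(x))-\theta_{h'}$$

have the same nonzero sign. The $h$th sign of $x$ is reversed when $\theta$ is replaced by $\theta'$. Thus $f(x)$ and $g(x)$ are the values of $f$ near $P_h(x)$ on the side containing $S_h$ and on the other side, respectively. It follows that, outside $Z$ and a null set,

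$$\{f=i,\ g=j\}\ \text{ is the disjoint union of the sets } D^h_{ij}\text{ over }h. \tag{5}$$

Next fix $D=D^h_{ij}$, with its interface $F$ and with $\ell_h=x_r-x_s$. For $q\notin\{r,s\}$ put

$$D_q:=\{x\in S_h:\ P_h(x)\in F_q\}\subseteq D .$$

This set is closed under lowering coordinate $q$. By Lemma 3.2, almost every point of $D$ lies in at least $p$ of the sets $D_q$. Let $k,l$ be any two labels, and let $Q=[2p]\setminus\{r,s,k,p+l\}$. Almost every point of $D$ then lies in at least $p-2$ of the sets $D_q$ with $q\in Q$. Lemma 4.1 gives

$$\begin{aligned}
\mu(D\cap\{\pi\ne k\})+\mu(D\cap\{\tau\ne l\})
&\geqslant\sum_{q\in Q}\mu(D_q\cap B_q)\\
&\geqslant\frac1{p+\varepsilon}\sum_{q\in Q}\mu(D_q)\ \geqslant\ \frac{p-2}{p+\varepsilon}\,\mu(D).
\end{aligned}$$

Equivalently,

$$\mu(D\cap\{\pi=k\})+\mu(D\cap\{\tau=l\})\leqslant\beta\,\mu(D). \tag{6}$$

On $\{f=i,\ g=j\}$, the integrand of $\Phi(g)-\Phi(f)$ is

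$$\big(\mathbf 1_{\pi=i}+\mathbf 1_{\tau=j}\big)-\big(\mathbf 1_{\pi=j}+\mathbf 1_{\tau=i}\big).$$

By (6), the integral of each bracket over $D^h_{ij}$ lies between $0$ and $\beta\mu(D^h_{ij})$. Summing and using (5), we obtain

$$|\Phi(g)-\Phi(f)|\leqslant\beta\,\mu(f\ne g)+O(\eta^2).$$

Finally, some $h$ has $|\theta_h'-\theta_h|=\eta$. The hyperplane $H_h$ contains a nonempty relatively open interface, and the density is positive and continuous. By (5), $\mu(f\ne g)\geqslant c\eta$ for small $\eta$, with $c>0$ independent of $\theta'$. So the error term is $o(\mu(f\neq g))$. □

*Proof of Theorem 2.* Appending zero coordinates to the vectors does not change the graph of the polytope, so we take $d=2p$. Form the sets $A_n$ in (3) from the measure $\mu$ above, and let $(f_t)$ be given by Lemma 3.3. By (4), the function $\varphi(t)=\Phi(f_t)$ is Lipschitz.

Choose for each $t$ a reduced representation of $f_t$, with parameter vector $\theta(t)$. For a fixed pattern, the pairs $(t,\theta(t))$ that use it form a subset of a Euclidean space, and such a set has only countably many isolated points. There are countably many patterns. So for all but countably many $t$ there is a sequence of times $u\to t$, $u\neq t$, that use the same pattern as $t$ and satisfy $\theta(u)\to\theta(t)$. Along this sequence, Lemma 4.2 and (4) give

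$$|\varphi(u)-\varphi(t)|\leqslant(\beta+o(1))\,|u-t| .$$

Hence $|\varphi'(t)|\leqslant\beta$ for almost every $t$. Since $\mu(\pi=\tau)=1/p$, integration yields

$$2\Big(1-\frac1p\Big)=\Phi(\tau)-\Phi(\pi)=\varphi(L)-\varphi(0)\leqslant\beta L .$$

We have $\delta_{p,d}(n)\geqslant L_n$, so $\liminf\delta_{p,d}(n)/n\geqslant2(1-1/p)/\beta$ for every $\varepsilon>0$. As $\varepsilon\to0$, $\beta$ tends to $(p+2)/p$, and the bound tends to

$$\frac{2(p-1)}{p+2}=2-\frac6{p+2}.$$

All vectors used are nonnegative. □

## 5. A lower bound for monotone paths

On a monotone path, a vector that already has its optimal label can never move. We use a number of such vectors depending only on $p$ to force every other vector through all the labels $1,2,\dots,p$.

Define $5\times p$ matrices $C$ and $C'$ by their columns

$$c_j=\big(j,\ j^2,\ 0,\ 0,\ (-1)^j\big),\qquad c'_j=\big(0,\ 0,\ j,\ j^2,\ (-1)^j\big).$$

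A *guard* is a vector $g\in\mathbb R^5$ for which $M_C(g)$ and $M_{C'}(g)$ are the same singleton. A matrix $Z=[z_1,\dots,z_p]$ *respects* $g$ if $M_Z(g)$ is this singleton too.

LEMMA 5.1. *Let $1\leqslant|k-l|\leqslant2$, and let $u$ satisfy $\langle c_k-c_l,u\rangle>0$ and $\langle c'_k-c'_l,u\rangle>0$. There are two guards such that every matrix $Z$ respecting them satisfies $\langle z_k-z_l,u\rangle>0$.*

*Proof.* There is a vector $h$ with $M_C(h)=M_{C'}(h)=\{k,l\}$. If $\{k,l\}=\{i,i+1\}$, take

$$h=(2i+1,\,-1,\,2i+1,\,-1,\,0),$$

whose $j$th score under either matrix is $(2i+1)j-j^2$. If $\{k,l\}=\{i-1,i+1\}$, take

$$h=\big(2i,\,-1,\,2i,\,-1,\,(-1)^{i+1}\big),$$

whose $j$th score is $i^2-(j-i)^2-(-1)^{j-i}$.

For small $\eta>0$, the vectors $h+\eta u$ and $h-\eta u$ are guards with labels $k$ and $l$. If $Z$ respects both, then

$$\langle z_k-z_l,h+\eta u\rangle>0>\langle z_k-z_l,h-\eta u\rangle .$$

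Subtracting gives the claim. □

For $0\leqslant s\leqslant1$ put $b_s=(s,-1,2p,-1,0)$. These vectors are pairwise nonparallel. The scores of $b_s$ are $sj-j^2$ under $C$ and $2pj-j^2$ under $C'$. Thus $M_C(b_s)=\{1\}$ and $M_{C'}(b_s)=\{p\}$.

LEMMA 5.2. *There is a free set $G$ of at most $12(p-2)$ guards such that, for every $Z$ respecting all of them and every $s\in[0,1]$, the set $M_Z(b_s)$ consists of one label or of two consecutive labels.*

*Proof.* Fix $b\in\{b_0,b_1\}$ and $2\leqslant k\leqslant p-1$. For all $Z$ and $v$,

$$\langle 2z_k-z_{k-1}-z_{k+1},b\rangle=\langle z_k-z_{k-1},b+v\rangle+\langle z_k-z_{k+1},b-v\rangle+\langle z_{k-1}-z_{k+1},v\rangle. \tag{7}$$

For $Z=C$ and for $Z=C'$, the left side equals 2. Choose $v=(v_1,v_2,v_3,v_4,0)$ so that the first two terms on the right equal $1/2$ for both matrices. This is possible: for $C$ the requirement prescribes $v_1+(2k-1)v_2$ and $v_1+(2k+1)v_2$, and for $C'$ it prescribes the same expressions in $v_3,v_4$. The third term then equals 1 for both matrices.

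Apply Lemma 5.1 to each of the three terms. We obtain six guards that force the left side of (7) to be positive. Doing this for both choices of $b$ and all $k$ gives at most $12(p-2)$ guards. Guards are nonzero, and guards that are positive multiples of each other impose the same condition. Keeping one from each such class gives a free set $G$.

Let $Z$ respect $G$. Since $b_s=(1-s)b_0+sb_1$, the left side of (7) is positive for $b=b_s$ and all $k$. The sequence $j\mapsto\langle z_j,b_s\rangle$ is therefore strictly concave, and the lemma follows. □

*Proof of Theorem 3.* Consider a path that is monotone for a functional $\langle W,\cdot\rangle$. By Lemma 2.1, whenever a vector is moved, it goes to a label of strictly larger $W$-score. So each vector moves at most $p-1$ times. This gives the upper bound, in every dimension.

For the lower bound we may assume $d=5$ and $n>12(p-2)$. Let $A$ consist of the set $G$ of Lemma 5.2 and $n-|G|$ distinct vectors $b_s$. No $b_s$ is a positive multiple of a guard, because its labels under $C$ and $C'$ differ. Hence $A$ is free. Let $\pi$ and $\tau$ be the partitions of $A$ induced by $C$ and $C'$.

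Let $W$ be any matrix inducing $\tau$. Such matrices form a nonempty open set, so some of them take distinct values on the vertices. Consider a $W$-monotone path from $A^\pi$ to $A^\tau$. Every guard starts at its label of largest $W$-score, so no guard is moved.

Take an edge of the path, and a matrix $Z$ maximized exactly on that edge. By Lemma 2.1, $Z$ respects all guards. By Lemmas 2.1 and 5.2, the edge changes the label of each $b_s$ by at most one. It moves at most one of these vectors, as they are pairwise nonparallel. Each of them has to go from label 1 to label $p$. The path therefore has at least

$$(p-1)(n-|G|)\geqslant(p-1)\big(n-12(p-2)\big)$$

edges. □

The argument applies to every $W$ inducing $\tau$. Consequently, no choice of initial and final functionals makes a parametric path from $A^\pi$ to $A^\tau$ shorter than this, although by Theorem 1 the two vertices are at distance less than $2n$.
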